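\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{rem}[defi]{Remark}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{pro}[defi]{Proposition}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{exm}[defi]{Example}

\newcommand{\prob}{\mathbf P}
\newcommand{\esp}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\bc}{\mathbf c}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\hc}{\hat{\mathbf c}}
\newcommand{\hx}{\hat{\mathbf x}}
\newcommand{\hX}{\hat{\mathbf X}}
\newcommand{\dd}{\,{\rm d}}
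\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The law of the absolute margin in k-means clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the distribution of the best constant in the inequality that bounds the squared distance from a clustering of $n$ points of $\R^d$ to the optimal $k$-means clustering by its excess cost. This constant is $1+1/\lambda_n$, where $\lambda_n$ is the absolute margin of Le Gouic and Paris, who asked for a lower bound on it. We show that $\lambda_n$ is asymptotically exponential. For a smooth density and fixed $k$, the rate is $n$ times a weighted perimeter of the Voronoi diagram. When $k$ grows, the rate is $(n-k)d$ and no longer depends on the density. For arbitrary bounded data observed in Gaussian noise, the exponential law holds, after an explicit random normalization, with an error $O(1/n)$ that is uniform in the dimension.
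\end{abstract}

\tableofcontents

\newpage
\section{Introduction}
Clustering algorithms are compared through the cost they reach, but they are used for the groups they return. The $k$-means criterion is usually minimized only approximately, so one needs to know how far a clustering of nearly minimal cost can be from the optimal one. The best constant in the corresponding inequality is a condition number of the data set. It is an extremum over all partitions of the sample, and it is known to be moderate when the data form well separated groups. This paper determines its distribution for random data, without any separation.

\subsection{Quantization of a sample}
Let $2\le k<n$ and let $\bX=(X_1,\dots,X_n)$ be a sample of points of $\R^d$, with a joint density on $\R^{nd}$. A quantizer is a map $q:\R^d\to\R^d$ with at most $k$ values, called its centers. Its empirical risk is
\[
\hat R(q):=\frac1n\sum_{i=1}^n|X_i-q(X_i)|^2 .
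\]
A codebook $\bc=\{c_1,\dots,c_k\}$ defines closed Voronoi cells $V_j(\bc)$ and a nearest neighbor (NN) quantizer $q_{\bc}$. The points lying in two cells or more form its frontier. Almost surely a single codebook $\hc$ minimizes $\hat R(q_\bc)$, and we write
\[
\hat q:=q_{\hc},\qquad \hX:=(\hat q(X_1),\dots,\hat q(X_n)).
\]
When the $X_i$ are i.i.d.\ with law $P$, we put $R(\bc):=\int|x-q_\bc(x)|^2\dd P(x)$. We denote by $R^\star_k$ its minimum and by $\mathcal M$ the set of optimal codebooks.

We shall use two classical facts about a law $Q$ with a finite second moment and more than $k$ points in its support. They can be found in \citet{Po82a} and in \citet[Theorems 4.1, 4.2, 4.12 and 4.21]{GrLu00}.
\begin{itemize}
\item[(Q1)] The optimal codebooks of $Q$ form a nonempty compact set. Each has $k$ distinct centers, which are the centroids of cells of positive mass, and its frontier has mass zero.
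\item[(Q2)] If $Q_n\to Q$ in the Wasserstein distance $\mathcal W_2$, then the distance from any optimal codebook of $Q_n$ to the set of optimal codebooks of $Q$ tends to zero.
\end{itemize}

\subsection{Stability and the absolute margin}
\citet{LGP18} compare a quantizer with the optimal one through a distance which, for the empirical measure $P_n$, reads
\[
\mathbf F(\hat q,q)^2:=\frac1n\sum_{i=1}^n|q(X_i)-\hat q(X_i)|^2 .
\]
It accounts both for displaced centers and for reassigned points. We call \emph{stability constant} of the sample the smallest $K_n$ such that
\begin{equation}\label{eq:K}
\mathbf F(\hat q,q)^2\le K_n\,\big(\hat R(q)-\hat R(\hat q)\big)\qquad\text{for every quantizer }q .
\end{equation}
They obtain inequalities of this type by dilating each cluster about its center.

\begin{defi}[\,after \citealp{LGP18}\,]\label{def:margin}
Put $\bX^\lambda:=\bX+\lambda(\bX-\hX)$. The sample satisfies the absolute margin condition with parameter $\lambda_0>0$ if
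\begin{enumerate}
\item $\hat q(X_i^{\lambda_0})=\hat q(X_i)$ for every $i$;
\item the sample $\bX^\lambda$ has a unique optimal codebook for every $\lambda\in[0,\lambda_0]$.
\end{enumerate}
The \emph{absolute margin} $\lambda_n$ is the supremum of these parameters.
\end{defi}

\begin{rem}\label{rem:literal}
The arXiv text of \citet{LGP18} requires uniqueness on a whole $L^2$ ball of perturbations. Its proof only uses the dilations, and we have kept only these. The requirement on the whole ball cannot be met when the perturbations may be randomized (Appendix \ref{A:literal}).
\end{rem}

Corollary 2.5 of \citet{LGP18} gives $\lambda_n>0$, and proves \eqref{eq:K} for NN quantizers with the constant $1+1/\lambda_n$. Their computation also identifies the best constant.

\begin{pro}\label{pro:K}
Almost surely $0<\lambda_n<\infty$ and $K_n=1+1/\lambda_n$.
\end{pro}

The margin thus plays for $k$-means the role of the spectral gap in principal component analysis. Indeed, for the best approximation of rank $k$ of a matrix with singular values $\sigma_j$, the same dilation gives the margin $\sigma_k/\sigma_{k+1}-1$. Le Gouic and Paris leave open the problem of bounding $\lambda_n$ from below with large probability. We solve it for the models of Section \ref{sec:results}, and determine the law of $\lambda_n$.

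\subsection{Related work}
Several conditions are known to force nearly optimal clusterings to be close to a reference clustering. They include a spectral condition \citep{Me06}, a large drop of the cost between $k-1$ and $k$ centers \citep{ORSS12} and, recently, a gap between the clusters \citep{LiCao26}. These are hypotheses of separation on the data. At the level of $P$, the margin condition of \citet{Le15} gives a quadratic growth of $R$ around $\mathcal M$. Without such conditions, \citet{RaCa07} prove that changing $o(\sqrt n)$ observations moves the centers by $o(1)$. \citet{FUA26} observe that the distance from the sample to a Voronoi frontier shrinks as $n$ grows, which concerns only the first point of Definition \ref{def:margin}. We know of no earlier result on the order of $\lambda_n$ when the clusters overlap.

For the condition number of a random matrix, one knows a limit law in the Gaussian case \citep{Ed88}, the universality of the least singular value \citep{TaVu10}, and tail bounds for perturbations of an arbitrary matrix \citep{SST06}. We obtain results of these three kinds for $K_n$. In discrete optimization, the closest analogue is the tail bound of \citet{BeVo06} for the gap between the two best solutions of a linear problem with random coefficients.

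Some ingredients of our proofs are known. That shrinking clusters preserves the optimal partition is the centric consistency of \citet{KlKl17}. Integration along normal rays, up to the point where the projection changes, is standard in geometry \citep{HLW04}. The truncated Gaussian variable of Section \ref{sec:proofgauss} comes from selective inference \citep{TLT16,GBW24}, where exponential limits also arise \citep{LTTT14}.

\section{Results on the absolute margin}\label{sec:results}
We use throughout the notation
\[
\tau:=\log(1+\lambda_n),\qquad N:=(n-k)d .
\]
A density $f$ on $\R^d$ is called \emph{regular} if it is weakly differentiable and if its second moment and its Fisher information $I(f):=\int_{f>0}|\nabla f|^2/f$ are finite. The convolution of a Gaussian density with any law of finite variance is regular.

\subsection{An exact formula}
The starting point is that the samples with margin larger than $\lambda$ are exactly the contractions, by the factor $1/(1+\lambda)$, of all samples. This contraction is one-to-one, and its Jacobian is the same for every partition. The competing partitions therefore never need to be listed.

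\begin{theo}\label{thm:exact}
Let $\bX$ have a density $p$ on $\R^{nd}$.
\begin{enumerate}
\item For every $\lambda\ge0$,
\begin{equation}\label{eq:exact}
\prob(\lambda_n>\lambda)=(1+\lambda)^{-N}\int p\Big(\hx+\frac{\bx-\hx}{1+\lambda}\Big)\dd\bx .
\end{equation}
\item Suppose that $p$ is weakly differentiable with $\int(1+|\bx|)|\nabla p|<\infty$, and set
\[
\Theta:=N+\langle\nabla\log p(\bX),\bX-\hX\rangle .
\]
Then, almost surely, for all $s\ge0$,
\begin{equation}\label{eq:hazard}
\prob(\tau\le s\mid\hX)=\esp\big[\Theta\min(\tau,s)\mid\hX\big].
\end{equation}
Moreover, for any measurable function $\vartheta\ge0$ of $\hX$,
\begin{equation}\label{eq:approx}
\big|\prob(\tau>s\mid\hX)-e^{-\vartheta s}\big|\le\min(s,1/\vartheta)\ \esp\big[\,|\Theta-\vartheta|\mid\hX\big].
\end{equation}
\end{enumerate}
\end{theo}

By \eqref{eq:approx}, a law of large numbers for the sum $\Theta$ yields a limit law for the extremum $\lambda_n$. We first deduce lower bounds valid for every sample size.

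\begin{cor}\label{cor:lower}
Let the $X_i$ be i.i.d.\ with density $f$, and let $2\le k<n$ and $\lambda\ge0$.
\begin{enumerate}
\item If $f$ is regular, then $\prob(\lambda_n\le\lambda)\le n\lambda\big(d+\sqrt{I(f)R_k^\star}\,\big)$.
\item If $f$ is log-concave, then $\prob(\lambda_n>\lambda)\ge(1+\lambda)^{-(n-k)d}$.
\end{enumerate}
\end{cor}

\subsection{A fixed number of clusters}
The rate of the limit law is the following quantity.

\begin{defi}
The \emph{weighted perimeter} of a codebook $\bc$, for a regular density $f$, is
\[
\theta(\bc):=\sum_{j<l}|c_j-c_l|\int_{V_j(\bc)\cap V_l(\bc)}f\dd\mathcal H^{d-1},
\]
where $f$ is understood as a trace if it is not continuous.
\end{defi}

\begin{theo}\label{thm:fixed}
Let the $X_i$ be i.i.d.\ with a regular density and fix $k\ge2$. For every $t\ge0$,
\[
\prob(n\lambda_n>t)-\esp\,e^{-t\theta(\hc)}\underset{n\to\infty}{\longrightarrow}0 .
\]
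If $\theta$ takes a single value $\theta^\star$ on $\mathcal M$, then
\[
\prob(n\lambda_n>t)\longrightarrow e^{-\theta^\star t}.
\]
In all cases $\theta\le\min(d,k-1)$ on $\mathcal M$, and
\begin{equation}\label{eq:free}
\liminf_{n\to\infty}\prob(n\lambda_n>t)\ge e^{-t\min(d,k-1)} .
\end{equation}
\end{theo}

In contrast with the central limit theorem of \citet{Po82b}, the optimal codebook need not be unique and the Hessian of $R$ may be singular.

\begin{exm}
Take $k=2$. For the standard Gaussian law on $\R^d$, the optimal codebooks are the pairs $\{\pm\sqrt{2/\pi}\,u\}$ with $|u|=1$, and $\theta^\star=2/\pi$. For the Laplace density $e^{-|x|}/2$, the optimal codebook is $\{\pm1\}$ and $\theta^\star=1$, so that equality holds in \eqref{eq:free}.
\end{exm}

As soon as $\theta^\star>0$, for instance for a Gaussian mixture with a unique optimal codebook, $K_n$ is of exact order $n$. This growth is not caused by our allowing all quantizers in \eqref{eq:K}. Let $K_n^{\rm NN}\le K_n$ be the best constant among NN quantizers.

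\begin{pro}\label{pro:NN}
In the setting of Theorem \ref{thm:fixed}, suppose that the optimal codebook is unique. Then $\prob(K_n^{\rm NN}>un)\to1-e^{-\theta^\star/u}$ for every $u\ge8$.
\end{pro}

\subsection{A growing number of clusters}
When $k$ is large, the law of the margin forgets the distribution of the data.

\begin{theo}\label{thm:many}
Let the $X_i$ be i.i.d.\ with a regular density $f$. For all $2\le k<n$,
\begin{equation}\label{eq:many}
\sup_{t\ge0}\big|\prob(N\tau>t)-e^{-t}\big|\le\frac{n}{(n-k)d}\sqrt{I(f)R_k^\star}\,.
\end{equation}
In particular, if $k\to\infty$ and $\limsup k/n<1$, then for every $t\ge0$,
\begin{equation}\label{eq:universal}
\prob\big((n-k)d\,\lambda_n>t\big)\longrightarrow e^{-t}.
\end{equation}
The limit \eqref{eq:universal} also holds for every compactly supported density of bounded variation, such as the uniform density on a convex body.
\end{theo}

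The theorem covers $k$ proportional to $n$, where a typical cluster has a bounded number of points. It needs no information on the shape of the optimal cells. If $f$ has a moment of order larger than $2$, then $\sqrt{R_k^\star}=O(k^{-1/d})$ \citep[Theorem 6.2]{GrLu00}, which gives a rate of convergence.

\subsection{Arbitrary data in arbitrary dimension}
We now let
\begin{equation}\label{eq:model}
X_i=\mu_i+\sigma Z_i,\qquad|\mu_i|\le L\sigma,
\end{equation}
where the $\mu_i\in\R^d$ are deterministic and the $Z_i$ are independent standard Gaussian vectors. Nothing else is assumed on the $\mu_i$. Conditionally on the labels, this contains the spherical Gaussian mixtures with any number of components. Let $\bar X$ be the sample mean and
\[
\Gamma:=\frac1\sigma\sum_{i=1}^n\langle Z_i,\hat q(X_i)-\bar X\rangle-(k-1)d .
\]

\begin{theo}\label{thm:gauss}
In the model \eqref{eq:model}, the following statements hold.
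\begin{enumerate}
\item For all $d\ge1$, $2\le k<n$ and $\lambda\ge0$,
\[
\prob(\lambda_n\le\lambda)\le2\lambda\Big(n\log k+\sqrt{knd\log k}+Ln\sqrt{\log k}\Big).
\]
\item There exist $c,C>0$, depending only on $L$, such that for all $d\ge1$ and $2\le k\le cn$,
\[
\sup_{t\ge0}\big|\prob(\Gamma\lambda_n>t)-e^{-t}\big|\le\frac Cn,
\]
and, with probability at least $1-C/n$,
\begin{equation}\label{eq:order}
c\big(n+\sqrt{knd}\big)\le\Gamma\le C\big(n\log k+\sqrt{knd\log k}\big).
\end{equation}
\end{enumerate}
\end{theo}

For fixed $k$ and $L$, the stability constant is therefore of exact order $n+\sqrt{nd}$, for \emph{every} configuration of means. The dimension does not affect this order until it exceeds the sample size. The result includes $d$ proportional to $n$ or larger, where the empirical centers need not be consistent.

\begin{rem}
The mean $\esp\Gamma=\sigma^{-1}\esp\langle\bZ,\hX\rangle-kd$ is the number of search degrees of freedom in the sense of \citet{Ti15}, studied for $k$-means by \citet{Ho20}. Equation \eqref{eq:hazard2} below shows that it equals the density of $\lambda_n$ at zero.
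\end{rem}

\begin{rem}
All these results concern the global minimizer of $\hat R$, and not the output of Lloyd's algorithm. Densities with jumps are not covered by Theorem \ref{thm:fixed}, and we do not treat singular laws.
\end{rem}

\section{Proofs}
We prove the main results here. Four auxiliary arguments are given in Appendix \ref{A:tech}.

\subsection{Proof of Proposition \ref{pro:K}}
The letter $B$ denotes a partition of $\{1,\dots,n\}$ into $k$ nonempty blocks. Let $E_B\subset\R^{nd}$ be the space of vectors that are constant on each block, and $\Pi_B$ the orthogonal projection onto it. This space has codimension $N$. The cost of $B$ is $|\bx|^2-|\Pi_B\bx|^2$. When the $x_i$ are distinct, the vectors $(q(x_i))_{i\le n}$ range over $S:=\bigcup_BE_B$.

Let $\Omega_B$ be the set of samples whose only optimal partition is $B$. These sets are open and disjoint. They cover almost all of $\R^{nd}$, because the quadratic forms $|\Pi_B\bx|^2$ are distinct. For $\bx\in\Omega_B$ we have $\hx=\Pi_B\bx$, and we put $\bx^\lambda:=\bx+\lambda(\bx-\hx)$.

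\begin{lem}\label{lem:geom}
Let $\bx\in\Omega_B$. The set of $\lambda>-1$ such that $\bx^\lambda\in\Omega_B$ is an interval $(-1,\Lambda)$ with $\Lambda=\Lambda(\bx)>0$. If $\bx\ne\hx$, then $\Lambda$ is finite and
\[
\max_{\by\in S\setminus\{\hx\}}\frac{|\by-\hx|^2}{|\bx-\by|^2-|\bx-\hx|^2}=1+\frac1\Lambda .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
Everything follows from the identity used by \citet{LGP18}, which is checked by expanding the squares:
\begin{equation}\label{eq:id}
|\bx^\lambda-\by|^2-|\bx^\lambda-\hx|^2=(1+\lambda)\big(|\bx-\by|^2-|\bx-\hx|^2\big)-\lambda|\by-\hx|^2 .
\end{equation}
Let $-1<\lambda\le0$, let $B'$ be optimal for $\bx^\lambda$, and take $\by=\Pi_{B'}\bx^\lambda$. The left side is nonpositive, so $|\bx-\by|\le|\bx-\hx|$ and $B'=B$. Hence $\Omega_B$ is stable under contractions. Since it is open, the first claim follows.

Suppose that $x_i\ne\hat x_i$. If $\{i\}$ is a block of $B'$, then $|\Pi_{B'}\bx^\lambda|\ge|x_i^\lambda|\to\infty$ as $\lambda\to\infty$, while $\Pi_B\bx^\lambda=\hx$. So $\Lambda<\infty$. The sample $\bx^\Lambda$ lies on the boundary of $\Omega_B$, so that $B$ and some $B'\ne B$ are both optimal for it. For $\lambda=\Lambda$, the left side of \eqref{eq:id} is then nonnegative on $S$ and vanishes at $\by=\Pi_{B'}\bx^\Lambda$. This vector differs from $\hx$ because $B'$ is not optimal for $\bx$.
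\end{proof}

We check in Appendix \ref{A:equiv} that $\Lambda(\bX)=\lambda_n$ almost surely, and the proposition follows.

\subsection{Proof of Theorem \ref{thm:exact} and Corollary \ref{cor:lower}}
The linear map $\Phi^B_s:=e^{s(\Pi_B-I)}$ fixes $\Pi_B\bx$ and multiplies $\bx-\Pi_B\bx$ by $e^{-s}$. Its determinant is $e^{-Ns}$. By Lemma \ref{lem:geom}, for $\bx\in\Omega_B$ and $u\in\R$,
\begin{equation}\label{eq:ray}
\Phi^B_{-u}\bx\in\Omega_B\iff u<\tau(\bx).
\end{equation}
Consequently, for $s\ge0$,
\begin{equation}\label{eq:image}
\Phi^B_s\,\Omega_B=\Omega_B\cap\{\tau>s\}.
\end{equation}
Integrating $p$ over this set, changing variables and summing over $B$ gives \eqref{eq:exact}.

For the second statement, we use that for any matrix $A$ and any Borel set $D$,
\begin{equation}\label{eq:transport}
\int_{e^{sA}D}p=\int_Dp+\int_0^s\int_{e^{uA}D}\big(p\,\tr A+\langle\nabla p,A\bx\rangle\big)\dd\bx\dd u .
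\end{equation}
For $p\in C^1_c$, this is obtained by differentiating $e^{s\tr A}p(e^{sA}\bx)$ in $s$. Both sides are continuous for the norm $\|p\|_1+\|(1+|\bx|)\nabla p\|_1$, so the general case follows by truncation and mollification.

Take $A=\Pi_B-I$ and $D=\{\bx\in\Omega_B:\hx\in H\}$, where $H$ is a Borel set. Since $\Phi^B_u$ does not change $\hx$, \eqref{eq:image} gives $e^{uA}D=D\cap\{\tau>u\}$. As $\nabla p=0$ almost everywhere on $\{p=0\}$, the last integrand in \eqref{eq:transport} is $-\Theta p$. Summing over $B$, we get
\[
\prob(\tau\le s,\ \hX\in H)=\int_0^s\esp\big[\Theta\,\mathbf 1\{\tau>u,\ \hX\in H\}\big]\dd u .
\]
This proves \eqref{eq:hazard} for each $s$. With a regular conditional distribution, it holds almost surely for all rational $s$, and then for all $s$ by right continuity.

It follows that $G(s):=\prob(\tau>s\mid\hX)$ is absolutely continuous, with $G(0)=1$ and
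\[
G'=-\vartheta G-r,\qquad r(u):=\esp\big[(\Theta-\vartheta)\mathbf 1\{\tau>u\}\mid\hX\big].
\]
Therefore $G(s)-e^{-\vartheta s}=-\int_0^se^{-\vartheta(s-u)}r(u)\dd u$, which gives \eqref{eq:approx}.

We turn to the corollary. If $f$ is regular, then $p=f^{\otimes n}$ satisfies the integrability condition by the Cauchy--Schwarz inequality. Moreover $\esp|\nabla\log p(\bX)|^2=nI(f)$ and $\esp|\bX-\hX|^2=n\,\esp\hat R(\hat q)\le nR^\star_k$. Hence
\begin{equation}\label{eq:CS}
\esp|\Theta-N|\le n\sqrt{I(f)R^\star_k}\,.
\end{equation}
The first statement follows, since \eqref{eq:hazard} gives $\prob(\lambda_n\le\lambda)\le\lambda\,\esp|\Theta|$.

If $f$ is log-concave, Jensen's inequality in each block gives $p(\hx)\ge p(\bx)$. By log-concavity again, $p\ge p(\bx)$ on the whole segment from $\bx$ to $\hx$. The integral in \eqref{eq:exact} is thus at least one.

\subsection{Proof of Theorem \ref{thm:fixed}}
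On the face shared with $V_l(\bc)$, the outer normal of $V_j(\bc)$ is $(c_l-c_j)/|c_l-c_j|$. The divergence theorem in each cell gives
\begin{equation}\label{eq:div}
\theta(\bc)=-\int\langle q_\bc,\nabla f\rangle .
\end{equation}
By dominated convergence, $\theta$ is continuous at every codebook with $k$ distinct centers. Put $\xi:=\nabla\log f$. Since $\int\langle x,\nabla f\rangle=-d$, we have almost surely
\[
\frac\Theta n-\theta(\hc)=-\frac{kd}n+(P_n-P)\langle\xi(x),x\rangle-\sum_{j=1}^k\big\langle\hat c_j,(P_n-P)(\xi\mathbf 1_{V_j(\hc)})\big\rangle .
\]
The intersections $V$ of $k-1$ half-spaces form a Vapnik--Chervonenkis class, and $\xi$ is $P$-integrable. Hence $\esp\sup_V|(P_n-P)(\xi\mathbf 1_V)|\to0$ \citep[Theorem 2.4.3]{VW96}. By (Q1) and (Q2), there is $\rho$ such that the event $\mathcal E:=\{\max_j|\hat c_j|\le\rho\}$ has probability tending to one. This event depends only on $\hX$, and
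\[
\esp\big[\,|\Theta/n-\theta(\hc)|\,\mathbf 1_{\mathcal E}\big]\longrightarrow0 .
\]
By \eqref{eq:div}, $\theta(\hc)$ is bounded on $\mathcal E$. The first claim follows from \eqref{eq:approx}, with $\vartheta=n\theta(\hc)$ and $s=\log(1+t/n)$. Since $\hc$ approaches the compact set $\mathcal M$, the other claims follow from the continuity of $\theta$ and the next lemma.

\begin{lem}\label{lem:theta}
Every $\bc\in\mathcal M$ satisfies $\theta(\bc)\le\min(d,k-1)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:theta}]
We use that translating an optimal codebook cannot lower the risk. \citet[Proposition 4]{Le18} bounds the mass near the frontier through a related optimality condition. Let $\varphi(h)$ be the risk of $\{c_1+h,\dots,c_k+h\}$. Then
\[
\nabla\varphi(h)=-2\int\big(x-h-q_\bc(x-h)\big)f(x)\dd x=2h-2\,\esp X_1+2\int q_\bc(x)f(x+h)\dd x .
\]
Since $q_\bc$ is bounded and $\nabla f$ is integrable, $\varphi$ is of class $C^2$. Its Hessian at the minimum $h=0$ is $2(I-A)$, where $A:=-\int q_\bc\nabla f^{\top}$. Thus $A$ is symmetric, with eigenvalues at most one. As $\int\nabla f=0$, its range lies in the span of the $c_j-c_1$, and its rank is at most $\min(d,k-1)$. Its trace is $\theta(\bc)$ by \eqref{eq:div}.
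\end{proof}

\subsection{Proof of Theorem \ref{thm:many}}
Inequality \eqref{eq:many} is \eqref{eq:approx} with $\vartheta=N$, combined with \eqref{eq:CS}. It implies \eqref{eq:universal} because $R_k^\star\to0$ and $N\to\infty$.

Now let $f$ have compact support and total variation $v$. Let $f_\e$ be its convolution with a smooth kernel supported in the ball of radius $\e$, so that $\int|\nabla f_\e|\le v$. Choose $\e=\e_n\to0$ such that $n\|f_\e-f\|_1\to0$. We may then suppose that the sample is drawn from $f_\e$. Let $\rho(z)$ be the distance from $z$ to the optimal codebook of $(z,X_2,\dots,X_n)$. By symmetry,
\[
\esp|\Theta-N|\le n\int|\nabla f_\e(z)|\,\esp\rho(z)\dd z .
\]
In view of \eqref{eq:approx}, it is enough to show that $\esp\rho(z)\to0$ uniformly on the support of $f_\e$.

All the points lie in a fixed ball. So $\rho$ is bounded, and the optimal cost is at most $C_0nk^{-2/d}$ for a constant $C_0$. Fix $\delta>0$ and cover the support of $f$ by finitely many open balls of radius $\delta$ centered in it. There is $\beta>0$ such that, with probability tending to one, each of them contains at least $\beta n$ of the points $X_2,\dots,X_n$. On this event, and if $\e\le\delta$, every $z$ in the support of $f_\e$ is within $3\delta$ of at least $\beta n$ observations. One of these is within $(C_0k^{-2/d}/\beta)^{1/2}$ of the codebook. Thus $\limsup_n\sup_z\esp\rho(z)\le3\delta$, and $\delta$ is arbitrary.

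\subsection{Proof of Theorem \ref{thm:gauss}}\label{sec:proofgauss}
By scaling, we take $\sigma=1$. The variable $\Theta$ involves the $N$ coordinates of the residual, and it fluctuates too much when $d$ is large. We therefore push the clusters apart instead of contracting them.

Let $\Pi_0$ be the projection onto the constant vectors, and let $\Pi'_B:=\Pi_B-\Pi_0$. This is a projection of rank $m:=(k-1)d$. Put $T:=|\hX-\Pi_0\bX|=\max_B|\Pi'_B\bX|$, so that
\begin{equation}\label{eq:Gamma}
\Gamma=\langle\bZ,\hX-\Pi_0\bX\rangle-m=T^2-m-\langle\bmu,\hX-\Pi_0\bX\rangle .
\end{equation}
We have $e^{s\Pi'_B}=\Phi^B_s\,e^{s(I-\Pi_0)}$, and the two factors commute. The second is a homothety of the sample about its mean, which preserves $\Omega_B$. Hence \eqref{eq:ray} and \eqref{eq:image} hold with $e^{s\Pi'_B}$ in place of $\Phi^B_s$. Formula \eqref{eq:transport}, with $A=\Pi'_B$ and $D=\Omega_B$, now gives
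\begin{equation}\label{eq:hazard2}
\prob(\tau\le s)=\esp[\Gamma\min(\tau,s)]\le s\,\esp\Gamma_+ .
\end{equation}
There are fewer than $k^n$ partitions and $|\bmu|\le L\sqrt n$. The maximal inequalities for chi-square and Gaussian variables \citep[Section 2.5]{BLM13} yield
\begin{equation}\label{eq:max}
\begin{aligned}
\esp\max_B\big(|\Pi'_B\bZ|^2-m\big)_+&\le2\sqrt{mn\log k}+2n\log k,\\
\esp\max_B\langle\Pi'_B\bmu,\bZ\rangle_+&\le Ln\sqrt{2\log k}.
\end{aligned}
\end{equation}
On $\Omega_B$ we have $\Gamma=|\Pi'_B\bZ|^2-m+\langle\Pi'_B\bmu,\bZ\rangle$, and the first statement follows.

For the second statement, the main difficulty is to bound $\Gamma$ from below without knowing anything about the optimal partition. This takes three lemmas. The first concerns pure noise and is proved in Appendix \ref{A:noise}.

\begin{lem}\label{lem:noise}
There is an absolute constant $c_0>0$ such that, for $2\le k\le n/2$,
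\[
\esp\max_B|\Pi'_B\bZ|^2-m\ge c_0\big(n+\sqrt{knd}\big).
\]
\end{lem}

\begin{lem}\label{lem:swap}
Let $\kappa(L):=\prob(|\zeta|\ge\sqrt2L)$, where $\zeta$ is standard normal. Then
\[
\esp\sum_{i=1}^n|\hat q(X_i)-\bar X|\le\frac5{\kappa(L)}\big(\esp\Gamma+k\sqrt d\big).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:swap}]
The idea is that exchanging two observations exchanges their fitted values, at a bounded cost in likelihood. The fit must therefore vary. It varies little within each $\Omega_B$, so it must jump, and $\esp\Gamma$ measures its jumps.

The map $\bx\mapsto\hx$ is almost everywhere the gradient of the convex function $\frac12\max_B|\Pi_B\bx|^2$. Its distributional derivative is a positive semidefinite matrix measure, equal to $\Pi_B\dd\bx$ on the open set $\Omega_B$ (compare \citealp{HaSo14}). Let $h_\e$ be the convolution of this map with a smooth kernel supported in the ball of radius $\e$. Then
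\[
Dh_\e=\Pi_\e+H_\e,
\]
where $\Pi_\e(\bx)$ is a convex combination of the $\Pi_B$ and $H_\e(\bx)$ is positive semidefinite. Both $h_\e$ and $Dh_\e$ grow at most linearly, and $h_\e(\bX)\to\hX$ in $L^2$. Gaussian integration by parts gives
\begin{equation}\label{eq:trH}
\esp\tr H_\e(\bX)=\esp\langle\bZ,h_\e(\bX)\rangle-kd\underset{\e\to0}{\longrightarrow}\esp\Gamma .
\end{equation}

For $i<l$, let $J_{il}:\R^d\to\R^{nd}$ be the isometry with adjoint $J_{il}^\top\bx=(x_i-x_l)/\sqrt2$. Let $\esp_{il}$ denote the conditional expectation given $(I-J_{il}J_{il}^\top)\bX$. Under it, $Y:=J_{il}^\top\bX$ is Gaussian with identity covariance and a mean $w$ such that $|w|\le\sqrt2L$. The inequality of Maurey and Pisier \citep[Theorem 2.2]{Pi86} implies that, for such a vector and a smooth map $g:\R^d\to\R^d$,
\[
\esp|g(Y)-\esp g(Y)|\le\frac\pi2\,\esp\|Dg(Y)\|_{\rm HS}.
\]
We apply it to $J_{il}^\top h_\e(\bX)$, seen as a function of $Y$. The matrix $J_{il}^\top\Pi_\e J_{il}$ is a nonnegative multiple of the identity, and $J_{il}^\top H_\e J_{il}$ is positive semidefinite. Hence
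\[
\|J_{il}^\top Dh_\e J_{il}\|_{\rm HS}\le d^{-1/2}\tr(J_{il}^\top\Pi_\e J_{il})+\tr(J_{il}^\top H_\e J_{il}).
\]
Since $\sum_{i<l}J_{il}J_{il}^\top=\frac n2(I-\Pi_0)$, the sum of the right sides is at most $\frac n2(k\sqrt d+\tr H_\e)$. Put $g_{il}:=J_{il}^\top\hX$. Letting $\e\to0$ and using \eqref{eq:trH}, we obtain
\begin{equation}\label{eq:poincare}
\sum_{i<l}\esp|g_{il}-\esp_{il}g_{il}|\le\frac{\pi n}4\big(k\sqrt d+\esp\Gamma\big).
\end{equation}

Changing $Y$ into $-Y$ exchanges $X_i$ and $X_l$. So $g_{il}$ is an odd function $g$ of $Y$. Let $\phi$ be the standard Gaussian density. The function $\omega(y):=\min(\phi(y-w),\phi(y+w))$ is even, and its integral is $\prob(|\zeta|\ge|w|)\ge\kappa(L)$. With $v:=\esp_{il}g_{il}$,
\[
\esp_{il}|g_{il}-v|\ge\int|g-v|\,\omega=\frac12\int\big(|g-v|+|g+v|\big)\omega\ge\kappa(L)|v| .
\]
It follows that $\esp|g_{il}|\le\frac2{\kappa(L)}\esp|g_{il}-\esp_{il}g_{il}|$. Finally $\bar X$ is the mean of the $\hat q(X_l)$, so that
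\[
\sum_i|\hat q(X_i)-\bar X|\le\frac{2\sqrt2}n\sum_{i<l}|g_{il}| .
\]
We conclude with \eqref{eq:poincare} and $\sqrt2\pi\le5$.
\end{proof}

From now on, $C$ denotes constants that depend only on $L$.

\begin{lem}\label{lem:conc}
Let $\Delta:=\esp T^2-m$. There exist $c,\gamma>0$, depending only on $L$, with the following property. If $2\le k\le cn$, then $\Delta\ge c_0(n+\sqrt{knd})$, and the event
\[
\mathcal E:=\big\{\gamma^2\Delta/2\le\Gamma\le2\Delta,\quad T^2\le m+2\Delta\big\}
\]
has probability at least $1-C/n$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
The variable $\Gamma$ is a discontinuous function of the noise. We enclose it between two concentrated variables by varying the strength of the signal. For $a\in\R$, set
\[
\psi(a):=\max_B|\Pi'_B(a\bmu+\bZ)|^2-m,\qquad\Delta(a):=\esp\psi(a),
\]
and let $\Gamma_a$ be the variable $\Gamma$ of the sample $a\bmu+\bZ$. The function $\psi$ is convex. At each given $a$ it is almost surely differentiable, and \eqref{eq:Gamma} reads
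\begin{equation}\label{eq:psi}
\Gamma_a=\psi(a)-\tfrac a2\psi'(a).
\end{equation}
The function $\Delta(\cdot)$ is therefore convex and differentiable. It is also even, so by Lemma \ref{lem:noise},
\begin{equation}\label{eq:Dlow}
\Delta(a)\ge\Delta(0)\ge c_0\big(n+\sqrt{knd}\big).
\end{equation}

Let $0\le a\le2$ and $A:=10L/\kappa(2L)$. By \eqref{eq:Gamma} and Lemma \ref{lem:swap},
\[
\Delta(a)\le\esp\Gamma_a+A\big(\esp\Gamma_a+k\sqrt d\big).
\]
Choose $c\le1/2$ such that $A\sqrt c\le c_0/2$. Then $Ak\sqrt d\le\Delta(a)/2$, and so $\esp\Gamma_a\ge\gamma\Delta(a)$ with $\gamma:=1/(2+2A)$. By \eqref{eq:psi}, this means that $a\Delta'(a)\le2(1-\gamma)\Delta(a)$. Integrating from $1$ to $1+\gamma$ gives
\[
\Delta(1+\gamma)\le(1+\gamma)^{2-2\gamma}\Delta\le\big(1+2\gamma(1-\gamma^2)\big)\Delta\le2\Delta .
\]
By \eqref{eq:psi} and the convexity of $\psi$,
\[
\psi(1)-\frac{\psi(1+\gamma)-\psi(1)}{2\gamma}\ \le\ \Gamma\ \le\ \frac{\psi(0)+\psi(1)}2 .
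\]
The left side has mean at least $\gamma^2\Delta$, and the right side has mean at most $\Delta$. As $\sqrt{\psi(a)+m}$ is a $1$-Lipschitz function of $\bZ$, the Gaussian Poincar\'e inequality gives $\operatorname{Var}\psi(a)\le4(m+\Delta(a))$. Both sides, as well as $T^2$, thus have variance at most $C(m+\Delta)$. By \eqref{eq:Dlow},
\begin{equation}\label{eq:ratio}
(m+\Delta)/\Delta^2\le C/n,
\end{equation}
and Chebyshev's inequality completes the proof.
\end{proof}

By \eqref{eq:max} and $|\Pi'_B\bmu|^2\le L^2n$, we have $\Delta\le C(n\log k+\sqrt{knd\log k})$. Lemma \ref{lem:conc} therefore gives \eqref{eq:order}. It remains to prove the exponential law.

Fix $B$ and write $\bX=\mathbf V+\rho\,\mathbf U$, where $\rho\,\mathbf U=\Pi'_B\bX$, $\rho>0$ and $|\mathbf U|=1$. Given $(\mathbf U,\mathbf V)$, the radius $\rho$ has a density proportional to
\[
\chi(r):=r^{m-1}e^{-r^2/2+br},\qquad b:=\langle\bmu,\mathbf U\rangle .
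\]
By \eqref{eq:ray} for the flow $e^{s\Pi'_B}$, the set of $r>0$ such that $\mathbf V+r\mathbf U\in\Omega_B$ is empty or is a half-line $(r_0,\infty)$. On the event $\bX\in\Omega_B$, we have $\rho=T$ and $r_0=Te^{-\tau}$. Conditionally on this event and on $(\mathbf U,\mathbf V)$, the variable
\[
E:=\log\Big(\int_{Te^{-\tau}}^\infty\chi\ \Big/\int_T^\infty\chi\Big)
\]
is thus exactly exponential with mean one. The same is then true unconditionally.

Substitute $r=Te^s$ and use $\Gamma=T^2-bT-m$. This gives
\begin{equation}\label{eq:E}
e^E-1=\int_{-\tau}^0\nu\ \Big/\int_0^\infty\nu,\qquad\nu(s):=\exp\Big(-\int_0^s\alpha\Big),
\end{equation}
where
\[
\alpha(s):=T^2e^{2s}-bTe^s-m=\Gamma+(e^s-1)(\Gamma+m+T^2e^s).
\]
Put $M:=\Gamma+m+T^2$. By \eqref{eq:ratio}, there is a deterministic $\eta\le C/n$ such that $M\le\eta\Gamma^2$ on $\mathcal E$. We may suppose $\eta<1/4$, since otherwise the claim is trivial. We work on $\mathcal E$, where $\Gamma\ge1/\eta>4$.

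For $s\ge0$ we have $\Gamma\le\alpha(s)\le\Gamma+M(e^{2s}-1)$. Since $\int_0^\infty\alpha\nu=1$,
\begin{equation}\label{eq:den}
1\ge\Gamma\int_0^\infty\nu\ge1-M\int_0^\infty(e^{2s}-1)e^{-\Gamma s}\dd s=1-\frac{2M}{\Gamma(\Gamma-2)}\ge1-4\eta .
\end{equation}
For $s\le0$ we have $\Gamma-M|s|\le\alpha(s)\le\Gamma$. Hence, for $t\ge0$,
\begin{equation}\label{eq:num}
e^{-\eta t^2/2}(e^t-1)\le\Gamma\int_{-t/\Gamma}^0\nu\le e^t-1 .
\end{equation}

If $\Gamma\lambda_n\le t$, then $\Gamma\tau\le t$, and \eqref{eq:E}--\eqref{eq:num} give $e^E\le e^t/(1-4\eta)$. If $\Gamma\lambda_n>t$ and $t\le1/(2\eta)$, then $\Gamma\tau\ge t':=t-\eta t^2/2\ge0$, and the same formulas give $E\ge t'-\eta t'^2/2\ge t-\eta t^2$. Therefore, for $0\le t\le1/(2\eta)$,
\[
(1-4\eta)e^{-t}-\prob(\mathcal E^c)\le\prob(\Gamma\lambda_n>t)\le e^{-t+\eta t^2}+\prob(\mathcal E^c).
\]
In this range $e^{-t+\eta t^2}-e^{-t}\le\eta t^2e^{-t/2}\le3\eta$. For larger $t$, by monotonicity, both $e^{-t}$ and $\prob(\Gamma\lambda_n>t)$ are at most $e^{-1/(4\eta)}+\prob(\mathcal E^c)$. In all cases the error is at most $4\eta+\prob(\mathcal E^c)\le C/n$, which proves the theorem.

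\appendix
\section{Technical results}\label{A:tech}

\subsection{The margin in terms of partitions}\label{A:equiv}
Consider a sample with more than $k$ distinct points. The centroids of an optimal partition form an optimal codebook, and by (Q1) every point is strictly closer to its own centroid than to the others. Conversely, the Voronoi partition of an optimal codebook is optimal and has this codebook as centroids. So optimal partitions and optimal codebooks are in bijection.

Let $\bx\in\Omega_B$ with $\bx\ne\hx$. For $0\le\lambda\le\Lambda$, the optimal cost of $\bx^\lambda$ is $(1+\lambda)^2|\bx-\hx|^2>0$, and the bijection applies. If $\lambda<\Lambda$, the only optimal partition is $B$ and its centroids are those of $\bx$. Both points of Definition \ref{def:margin} thus hold for $\lambda_0<\Lambda$. The second point fails for $\lambda_0\ge\Lambda$, since $\bx^\Lambda$ has two optimal partitions. Hence $\lambda_n=\Lambda$.

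\subsection{Proof for Remark \ref{rem:literal}}\label{A:literal}
For $z$ in the segment $[\hat c_1,\hat c_2]$, let $Q_z:=(1-\e)P_n+\e\delta_z$. These laws are within $O(\sqrt\e)$ of $P_n$ for $\mathcal W_2$. Suppose that each has a unique optimal codebook. By (Q2), this codebook is continuous in $z$ and, for small $\e$, uniformly close to $\hc$. Its centers can then be labeled continuously. The center nearest to $z$ has label $1$ at one end of the segment and label $2$ at the other. For some $z$, the atom $z$ therefore lies on the frontier, which contradicts (Q1).

\subsection{Proof of Proposition \ref{pro:NN}}
Suppose that $K_n>8n$. Let $\bz:=\bX^{\lambda_n}$, and let $\by=\Pi_{B'}\bz$ be the maximizer found in Lemma \ref{lem:geom}, with codebook $\bc$. Both $\bc$ and $\hc$ are optimal for $\bz$. The empirical measure of $\bz$ is within $\lambda_n\hat R(\hat q)^{1/2}$ of $P_n$ for $\mathcal W_2$. By (Q2), outside an event of vanishing probability, every center of $\bc$ is thus within $\frac12\min_{j\ne l}|c_j-c_l|$ of $\hc$.

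Let $c_l\ne y_i$ be a center of $\bc$, and put $\rho:=|z_i-c_l|$. Removing $z_i$ from its block of $B'$ saves at least $|z_i-y_i|^2$, and adding it to the block of $c_l$ costs at most $(1-1/n)\rho^2$. This is the step of Hartigan's method \citep[see][]{TeVa10}. By optimality, $|z_i-y_i|\le(1-\frac1{2n})\rho$. In particular $\rho\ge|c_l-y_i|/2$, so that the distance $|z_i-\hat q(X_i)|$ from $z_i$ to $\hc$ is at most $2\rho$. Hence $|X_i-z_i|=|z_i-\hat q(X_i)|/K_n\le2\rho/K_n$, and
\[
|X_i-c_l|-|X_i-y_i|\ge\frac\rho{2n}-\frac{4\rho}{K_n}>0 .
\]
So $y_i=q_\bc(X_i)$ for every $i$, and $K_n^{\rm NN}=K_n$. For $u\ge8$, we get $\prob(K_n^{\rm NN}>un)=\prob(K_n>un)+o(1)$. Proposition \ref{pro:K} and Theorem \ref{thm:fixed} give the limit.

\subsection{Proof of Lemma \ref{lem:noise}}\label{A:noise}
Let $h:=\lfloor n/k\rfloor\ge2$. For independent standard Gaussian vectors $Y_1,\dots,Y_h$ of $\R^d$, put
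\[
G:=\esp\max_{\e\in\{\pm1\}^h}\Big|\sum_j\e_jY_j\Big|^2-hd .
\]
Taking for $\e_j$ the sign of the first coordinate of $Y_j$ gives $G\ge\frac2\pi h(h-1)$. Next, let $h_1:=\lfloor h/2\rfloor$ and $\Sigma:=Y_1+\dots+Y_{h_1}$. Take $\e_j=1$ for $j\le h_1$ and $\e_j=\operatorname{sign}\langle\Sigma,Y_j\rangle$ for $j>h_1$. All cross terms have a nonnegative mean, and $\esp|\Sigma|\ge\sqrt{2h_1d/\pi}$. Thus
\[
G\ge2(h-h_1)\sqrt{2/\pi}\ \esp|\Sigma|\ge\tfrac2\pi\,h\sqrt{hd/3}\,.
\]
Together, these bounds give $G/(h+1)\ge c_1(h+\sqrt{hd})$ for an absolute constant $c_1>0$.

Start from a fixed partition $B$ whose blocks have size $h$ or $h+1$. It satisfies $\esp|\Pi'_B\bZ|^2=m$. Form $\lfloor k/2\rfloor$ disjoint pairs of blocks. A pair $(I,I')$ with sizes $a$ and $a'$ contributes to $|\Pi_B\bZ|^2$ the amount
\[
(a+a')|\bar Z_{I\cup I'}|^2+\frac{aa'}{a+a'}|\bar Z_I-\bar Z_{I'}|^2,
\]
where the bars denote means. Pick distinct $i_1,\dots,i_h\in I$ and $i'_1,\dots,i'_h\in I'$, and put $Y_j:=(Z_{i_j}-Z_{i'_j})/\sqrt2$. Exchange $i_j$ and $i'_j$ whenever $\e_j=-1$. The first term does not change, and the difference of the means becomes
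\[
\frac1{\sqrt2}\Big(\frac1a+\frac1{a'}\Big)\sum_j\e_jY_j+\xi ,
\]
where $\xi$ is centered, independent of the $Y_j$, and does not depend on $\e$. With the signs that define $G$, the expected contribution increases by $\frac12(\frac1a+\frac1{a'})G\ge G/(h+1)$. Summing over the pairs and using $kh\ge n/2$ gives the result.

\section{The margin of a least squares problem}
Theorem \ref{thm:exact} uses little about clustering. Let $S$ be a finite union of distinct affine subspaces of a Euclidean space, all of the same codimension $N\ge1$. Almost every $\bx$ has a single closest subspace, and we denote by $\hx$ its projection. Define the margin $\lambda\in(0,\infty]$ as the supremum of the $t$ for which this subspace is still the only closest one to $\bx+t(\bx-\hx)$. Identity \eqref{eq:id} still yields \eqref{eq:image}. The proof of Theorem \ref{thm:exact} then applies without change, once the origin is placed on the subspace under consideration. This covers, for instance, segmentation with a given number of change points. Here are two further illustrations.

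\begin{exm}[Optimal matching]
Let the $X_i$ be i.i.d.\ with a regular density $f$, and let $Q_n$ be uniform on $n$ given distinct points. Take for $S$ the $n!$ orderings of these points, so that $N=nd$ and $|\bX-\hX|^2=n\mathcal W_2(P_n,Q_n)^2$. The Wasserstein geodesic from $Q_n$ to $P_n$ remains minimizing exactly up to time $1+\lambda$. By \eqref{eq:approx} and the Cauchy--Schwarz inequality,
\[
\sup_{t\ge0}\big|\prob\big(nd\log(1+\lambda)>t\big)-e^{-t}\big|\le\frac1d\sqrt{I(f)\,\esp\mathcal W_2(P_n,Q_n)^2}\,.
\]
\end{exm}

\begin{exm}[An exactly solvable case]
Consider $k$-means for a uniform sample of the flat torus $\R^d/\mathbb Z^d$. The set $S$ is now the locally finite union of the translates of the $E_B$ by $\mathbb Z^{nd}$, and \eqref{eq:image} holds for each translate. The contraction is one-to-one, commutes with integer translations and multiplies volumes by $e^{-Ns}$. Its image in the torus therefore has measure $e^{-Ns}$. For all $d\ge1$, $2\le k<n$ and $t\ge0$, this gives
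\[
\prob(\lambda_n>t)=(1+t)^{-(n-k)d}.
\]
\end{exm}

\end{document}
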